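\documentclass[12pt,onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,bm,enumerate}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Dir}{{\rm Dir}}

\begin{document}

\title{\huge{Finite-Time and Rate-Optimal Algorithm Design for Constrained Distributed Optimization without Strong Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of agents has to minimize a sum of non-smooth convex functions over the intersection of private convex sets. Li, Zeng, Liang and Hong obtained exponential convergence for this problem in continuous time when every objective is strongly convex. We remove strong convexity, put no growth condition in its place, and reach the optimal set exactly in finite time. The algorithm is a differential inclusion of super-twisting type with constant gains and bounded velocities. From a common initial point within distance $R$ of the optimal set, the agents move at speed at most one and the error is $O(e^{-\gamma t^2/R^2})$, where $\gamma$ can be made arbitrarily close to $2$. We also prove that no method with this speed limit and local information attains any $\gamma>2$ uniformly in the dimension.
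\end{abstract}

\section{INTRODUCTION}

Many tasks in networked control and learning require agents to agree on a decision that minimizes their total cost and respects the constraint of each agent. Projected consensus methods \cite{nedic}, primal-dual dynamics \cite{zeng} and dynamics coupled through signs of relative states \cite{lin} are the standard tools. How fast such a problem can be solved is least understood when the costs are non-smooth and the constraint sets differ.

For this case, Li, Zeng, Liang and Hong \cite{li} penalized the disagreement and studied the resulting projected subgradient flow. Their main theorem \cite[Theorem 2]{li} gives exponential convergence on a fixed connected graph, provided that all local objectives are strongly convex. Other exponential or linear rates for distributed methods also need regularity, such as metric subregularity \cite{liang} or strong convexity together with a stability condition \cite{yuan}. Without regularity, the duality gap of the best response dynamics for a convex-concave game decays exponentially \cite{hofbauer}, but this dynamics solves optimization subproblems at every instant.

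Finite-time convergence has mostly been established for differentiable objectives under strong convexity or gradient dominance. This applies to normalized and rescaled gradient flows \cite{cortes,garg,leplat} and to momentum flows \cite{zhou}. The recent distributed designs in \cite{villeros,zgs} belong to the zero-gradient-sum family, which is built on inverting local Hessians. In a different direction, gradient curves of convex functions have finite length \cite{manselli,daniilidis}, so the centralized normalized gradient flow of a \emph{smooth} convex function with a minimizer stops in finite time. This conclusion fails for non-smooth functions, because the flow slows down as it slides along a kink (Example \ref{ex1}). Finite length is not automatic for flows with momentum either \cite{ryu}.

We show that convexity alone suffices for finite-time convergence in the setting of \cite{li}, and we determine the best dimension-free rate. A rate in continuous time can be changed at will by rescaling time, so we compare methods under a speed limit. Our contributions are the following.
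\begin{enumerate}[a)]
\item We give a distributed algorithm with constant gains whose solutions all reach consensus and the optimal set in finite time (Theorem \ref{th1}). It needs no smoothness and no growth condition, and the graph may switch.
\item We prove a bound of Gaussian type on the objective error and the constraint violation, with an exponent that does not depend on the dimension or the topology. Under the hypotheses of \cite[Theorem 2]{li}, the settling time is also dimension-free, and it grows as the square root of the logarithm of the condition number (Theorem \ref{th2}).
\item We prove a lower bound for all speed-limited methods with local information, centralized or not. It matches both bounds in b), including their leading constants (Theorem \ref{th3}).
\end{enumerate}

Section II collects background material, and Section III states the problem and a penalized version of it. Section IV contains the algorithm and the three theorems. Section V works out two examples, and Section VI concludes.

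\textbf{Notations:} We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $B(x;r)$ for a closed ball. For $a\in\mathbb R$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. For $\bm z={\rm col}\{z_1,\dots,z_n\}$ with $z_i\in\mathbb R^m$, let $\bar z=\frac1n\sum_i z_i$ and $\Delta(\bm z)=(\frac1n\sum_i\Vert z_i-\bar z\Vert^2)^{1/2}$. Finally, $A_m=(32(m+1))^{(m+1)/2}$.

\section{PRELIMINARIES}

This section fixes the terminology and records the standard facts used below.

\subsection{Convex Analysis}

For a nonempty closed convex set $S$, let $P_S$ be the projection onto $S$ and $d_S(x)=\Vert x-P_S(x)\Vert$. The function $d_S$ is convex and $1$-Lipschitz. The subdifferential of a convex function $V$ is denoted by $\partial V$. We put
\begin{equation*}
\Dir(s)=\begin{cases}\{s/\Vert s\Vert\},& s\ne0,\\ B(0;1),& s=0,\end{cases}
\qquad
\psi(s)=\begin{cases}s/\Vert s\Vert^{1/2},& s\ne0,\\ 0,& s=0.\end{cases}
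\end{equation*}
Thus $\Dir$ is the subdifferential of the norm. The map $\psi$ is the gradient of $\frac23\Vert s\Vert^{3/2}$, so it is continuous and monotone.

\subsection{Graph Theory}

At time $t$, the agents $\mathcal V=\{1,\dots,n\}$ communicate over an undirected graph $\mathcal G(t)$ with edge set $\mathcal E(t)$ and neighbor sets $\mathcal N_i(t)$. If $\mathcal G(t)$ is connected, then
\begin{equation}\label{graph}
\Delta(\bm z)\le\max_{i,j}\Vert z_i-z_j\Vert\le\sum_{\{i,j\}\in\mathcal E(t)}\Vert z_i-z_j\Vert,
\end{equation}
by the triangle inequality along paths.

\subsection{Differential Inclusion}

A solution of $\dot z\in\mathcal F(z)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere (a.e.). Suppose that $\mathcal F$ is upper semi-continuous, has nonempty compact convex values and grows at most linearly. Then a solution exists from each initial state, and each solution extends to $[0,\infty)$ \cite{filippov}. By concatenation, the same holds if $\mathcal F$ switches between such maps finitely often on bounded intervals.

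\begin{lemma}\label{chain}
Let $z$ be a locally absolutely continuous curve.\\
(i) We have $\dot z=0$ a.e.\ on $\{t:z(t)=0\}$.\\
(ii) If $V$ is a finite convex function, then for a.e.\ $t$ we have $\frac{d}{dt}V(z(t))=\langle p,\dot z(t)\rangle$ for all $p\in\partial V(z(t))$.
\end{lemma}
\begin{proof}
At a non-isolated zero of $z$, the derivative vanishes if it exists, and there are at most countably many isolated zeros. This gives (i). For (ii), both $z$ and $V\circ z$ are differentiable at a.e.\ $t$, and $\tau\mapsto V(z(\tau))-\langle p,z(\tau)\rangle$ has a minimum at $\tau=t$.
\end{proof}

\section{FORMULATION AND REFORMULATION}

We first state the problem, and then move the set constraints into the objective.

\subsection{Problem Formulation}

Agent $i$ knows a function $f_i$ and a set $\Omega_i\subset\mathbb R^m$. The problem is
\begin{equation}\label{prob}
\min~F(x)=\frac1n\sum_{i=1}^n f_i(x)\quad{\rm s.t.}~~x\in\Omega=\bigcap_{i=1}^n\Omega_i .
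\end{equation}
Its optimal value and optimal set are denoted by $F^*$ and $X^*$.

\begin{assumption}\label{a1}
Each $\Omega_i$ is compact and convex, each $f_i$ is convex on $\Omega_i$, and $\Omega$ has an interior point.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i$ is $c$-Lipschitz on $\Omega_i$, where $c>0$.
\end{assumption}
\begin{assumption}\label{a3}
The graph $\mathcal G(t)$ is connected for all $t$ and switches finitely often on bounded intervals.
\end{assumption}

These conditions follow from Assumptions 1--3 of \cite{li}. By Assumption \ref{a1}, we can fix a point $\hat x$ and positive radii with $B(\hat x;r_{\rm in})\subset\Omega\subset B(\hat x;r_{\rm out})$. The agents need not know $\hat x$.

The values of $f_i$ outside $\Omega_i$ do not affect (\ref{prob}). We therefore take $f_i$ to be convex and $c$-Lipschitz on all of $\mathbb R^m$. Any such extension will do, and $x\mapsto\min_{y\in\Omega_i}\{f_i(y)+c\Vert x-y\Vert\}$ is one that involves only the data of agent $i$.

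The next condition is used only in part (ii) of Theorem \ref{th2}. It holds when every $f_i$ is $\beta$-strongly convex on $\Omega_i$, which is Assumption 4 of \cite{li}.

\begin{assumption}\label{a4}
There is $\beta>0$ such that $F(x)-F^*\ge\frac\beta2 d_{X^*}(x)^2$ for all $x\in\Omega$.
\end{assumption}

\subsection{Reformulation}

For $K>0$, define
\begin{equation*}
\mathcal L_i=f_i+Kd_{\Omega_i},\qquad \mathcal L=\frac1n\sum_{i=1}^n\mathcal L_i,\qquad G=c+K .
\end{equation*}
The functions $\mathcal L_i$ and $\mathcal L$ are convex and $G$-Lipschitz. The penalty is exact by a classical interior-point argument (see, e.g., \cite{nedic}), which we recall.

\begin{lemma}\label{pen}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $K\ge2nc\,r_{\rm out}/r_{\rm in}$. Then, for all $x\in\mathbb R^m$,
\begin{equation}\label{pen1}
\max\big\{|F(x)-F^*|,~c\,d_\Omega(x),~F(P_\Omega(x))-F^*\big\}\le\mathcal L(x)-F^* .
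\end{equation}
In particular, $\min\mathcal L=F^*$ and ${\rm argmin}\,\mathcal L=X^*$.
\end{lemma}
\begin{proof}
The claim is clear for $x\in\Omega$. Otherwise, let $e=\max_i d_{\Omega_i}(x)>0$ and $y=(r_{\rm in}x+e\hat x)/(r_{\rm in}+e)$. For each $i$, the point $y$ is a convex combination of $P_{\Omega_i}(x)$ and $\hat x+\frac{r_{\rm in}}e(x-P_{\Omega_i}(x))$, both of which lie in $\Omega_i$. Hence $y\in\Omega$, and
\begin{equation*}
d_\Omega(x)\le\Vert x-y\Vert=\frac e{r_{\rm in}}\Vert y-\hat x\Vert\le\frac{r_{\rm out}}{r_{\rm in}}\,e .
\end{equation*}
It follows that $\mathcal L(x)\ge F(x)+2c\,d_\Omega(x)\ge F(P_\Omega(x))+c\,d_\Omega(x)$. Together with $F(P_\Omega(x))\ge F^*$ and $F(x)\ge F^*-c\,d_\Omega(x)$, this gives (\ref{pen1}).
\end{proof}

\section{MAIN RESULTS}

We present the algorithm, prove finite-time convergence, estimate the rate, and show that the rate cannot be improved.

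\subsection{Distributed Continuous-Time Super-Twisting Algorithm}

Agent $i$ keeps an estimate $x_i\in\mathbb R^m$ and a momentum $s_i\in\mathbb R^m$, which evolve according to
\begin{equation}\label{alg}
\begin{aligned}
\dot x_i&\in-\Dir(s_i)-\kappa\sum_{j\in\mathcal N_i(t)}\Dir(x_i-x_j),\\
\dot s_i&\in\alpha\,\partial\mathcal L_i(x_i)-\psi(s_i)-\kappa\sum_{j\in\mathcal N_i(t)}\Dir(s_i-s_j).
\end{aligned}
\end{equation}
The selections at the two ends of an edge are understood to be opposite vectors. This convention includes all Filippov solutions of the system with single-valued couplings that vanish at zero. The gains are constants with
\begin{equation}\label{gain}
K\ge2nc\,\frac{r_{\rm out}}{r_{\rm in}},\qquad\kappa\ge2n,\qquad 0<\ell\triangleq\alpha G\le1 .
\end{equation}
Solutions exist on $[0,\infty)$ by Section II-C. We do not need uniqueness, since our results cover all of them. Assumptions \ref{a1}--\ref{a3} and (\ref{gain}) are in force in Sections IV-A to IV-C.

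\begin{remark}
For one agent with $\alpha\,\partial\mathcal L_1(x)=x$, dynamics (\ref{alg}) is the super-twisting algorithm of Levant \cite{levant} in multivariable form \cite{nagesh}. That algorithm has been used for primal-dual gradient dynamics in \cite{ecc}. Exact averaging by discontinuous coupling comes from \cite{chen,lin}. In (\ref{alg}), the subgradients are filtered before they are normalized. Opposite components on the two sides of a kink cancel in the filter, and what remains determines a motion at full speed, however small it is.
\end{remark}

Let $W=\alpha(\mathcal L-F^*)$. This function is convex, nonnegative and $\ell$-Lipschitz, and it vanishes exactly on $X^*$.

\begin{lemma}\label{cons}
Let $t_0=\max\{\Delta(\bm x(0)),\Delta(\bm s(0))\}$. For $t\ge t_0$, all agents share one state $(x,s)$, and
\begin{equation}\label{red}
\dot x\in-\Dir(s),\qquad\dot s=g-\psi(s),\qquad g\in\partial W(x)\qquad\text{a.e.}
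\end{equation}
Moreover, $\Vert x(t_0)-\bar x(0)\Vert\le t_0$. If $\bm s(0)=\bm0$, then $\Vert s_i(t)\Vert\le\ell^2$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\bm z$ be $\bm x$ or $\bm s$. The first term on each right-hand side of (\ref{alg}) has norm at most one. Monotonicity gives
$\sum_i\langle s_i-\bar s,\psi(s_i)\rangle=\sum_i\langle s_i-\bar s,\psi(s_i)-\psi(\bar s)\rangle\ge0$.
Summing the couplings edge by edge and using (\ref{graph}), we get
\begin{equation*}
\frac n2\frac d{dt}\Delta(\bm z)^2\le\sum_i\Vert z_i-\bar z\Vert-\kappa\sum_{\{i,j\}\in\mathcal E(t)}\Vert z_i-z_j\Vert\le(n-\kappa)\Delta(\bm z)\le-n\Delta(\bm z).
\end{equation*}
Hence $\Delta(\bm z(t))\le(\Delta(\bm z(0))-t)^+$. The couplings cancel when (\ref{alg}) is averaged over $i$. This yields (\ref{red}) for $t\ge t_0$, and $\Vert\dot{\bar x}\Vert\le1$ for a.e.\ $t\ge0$. If $\bm s(0)=\bm0$, then $s_i=\bar s$ at all times and $\frac d{dt}\Vert\bar s\Vert\le\ell-\Vert\bar s\Vert^{1/2}$, so $\Vert\bar s\Vert\le\ell^2$.
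\end{proof}

Thus $x_i$ has speed at most $1+\kappa(n-1)$ before $t_0$, and at most one afterwards.

\subsection{Convergence Analysis}

For $t\ge t_0$, define
\begin{equation*}
E=W(x)+\Vert s\Vert,\qquad\varphi=\Vert s\Vert^{1/2}\le\sqrt E .
\end{equation*}
Apply Lemma \ref{chain}(ii) with $g\in\partial W(x)$ and $-\dot x\in\Dir(s)$. It gives
\begin{equation}\label{energy}
\dot E=\langle g,\dot x\rangle-\langle\dot x,g-\psi(s)\rangle=-\varphi .
\end{equation}
So $E$ is non-increasing, and we have to show that it reaches zero. For $e,r\ge0$, put
\begin{equation*}
\delta(e,r)=12\big[e\,(r+2\sqrt e)\big]^{1/3},
\end{equation*}
which is non-decreasing in both arguments.

The following lemma is the core of the analysis. It says that $x$ can move only slightly away from any point of sufficiently low cost, and it bounds the elapsed time by the distance to that point. The use of a non-quadratic kinetic energy together with a cross term $\langle x-u,s\rangle$ is familiar from Hamiltonian descent \cite{maddison}.

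\begin{lemma}\label{key}
Let $t_0\le t'<t''$, $E'=E(t')$ and $E''=E(t'')>0$. Let $\theta\in[\frac12,1]$, and let $u\in\mathbb R^m$ satisfy $W(u)\le(1-\theta)E''$. Put $r'=\Vert x(t')-u\Vert$ and $\delta=\delta(E',r')$. Then
\begin{align}
\Vert x(t'')-u\Vert&\le r'+\delta,\label{key1}\\
\theta\,(t''-t')&\le\delta+(r'+\delta)\sqrt{\tfrac12\ln(E'/E'')}.\label{key2}
\end{align}
\end{lemma}
\begin{proof}
All differential relations below hold a.e.\ on $[t',t'']$. At a.e.\ time with $s=0$, Lemma \ref{chain}(i) and (\ref{red}) give $0\in\partial W(x)$, and hence $E=0$. Since $E\ge E''>0$, we conclude that $\varphi>0$ a.e.

Let $r=\Vert x-u\Vert$ and $q=\langle x-u,s\rangle$. Convexity gives $\langle x-u,g\rangle\ge W(x)-W(u)\ge\theta E-\varphi^2$. Therefore
\begin{equation}\label{rq}
r\dot r=-\frac q{\varphi^2},\qquad
\dot q=-\varphi^2+\langle x-u,g\rangle-\frac q\varphi\ge\theta E-2\varphi^2-\frac q\varphi .
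\end{equation}

\emph{Step 1: the time spent moving away from $u$.}
Let $\nu(t)$ be the measure of $\{\tau\in[t',t]:q(\tau)<0\}$, and let $Y=q^-+\frac43E^{3/2}>0$. On $\{q\ge0\}$ we have $\dot Y\le0$, by Lemma \ref{chain}(i) and (\ref{energy}). On $\{q<0\}$, we use (\ref{rq}) and $\varphi\le\sqrt E\le Y^{1/3}$ to obtain
\begin{equation*}
\dot Y\le-\theta E+2\varphi^2-\frac{q^-}\varphi-2\varphi\sqrt E
\le-\frac{q^-+\frac12E^{3/2}}{\sqrt E}\le-\frac38Y^{2/3}.
\end{equation*}
Thus $\frac d{dt}Y^{1/3}\le-\dot\nu/8$. Since $|q(t')|\le r'E'$, it follows that
\begin{equation}\label{nu}
\nu(t'')\le8Y(t')^{1/3}\le\tfrac23\delta .
\end{equation}
The function $r$ is $1$-Lipschitz, and $\dot r\le0$ on $\{q\ge0\}$ by (\ref{rq}) and Lemma \ref{chain}(i). Hence $r(t)\le r'+\nu(t)$, which proves (\ref{key1}). We also obtain
\begin{equation}\label{J}
J\triangleq\int_{t'}^{t''}\frac{q^+}{\varphi^2}\,dt
\le\frac{r'^2}2+\int_{\{q<0\}}r\dot r\,dt
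\le\frac{r'^2}2+\int_{t'}^{t''}(r'+\nu)\dot\nu\,dt
\le\frac12\Big(r'+\frac23\delta\Big)^2 .
\end{equation}

\emph{Step 2: the remaining time.}
Let $\chi(w)=(1-w/2)^+$ for $w\ge0$. We claim that
\begin{equation}\label{ab}
\frac{a+b}2+\chi(ab^2)(1-ab)\ge1\qquad\text{for all }a,b\ge0 .
\end{equation}
If $ab^2\le2$, the left side equals $1+\frac12a(1-b)^2+\frac12b(1-ab)^2$. If $ab^2>2$, then $\chi(ab^2)=0$ and $a+b\ge3(ab^2/4)^{1/3}>2$. This proves the claim.

Fix $\lambda>0$ and set
\begin{equation*}
a=\frac{q^+}{\lambda\varphi^2},\qquad b=\frac{\lambda\varphi}E,\qquad w=\frac{\lambda q^+}{E^2},\qquad Z=\frac E\lambda\,\chi(w)^2 .
\end{equation*}
Then $ab^2=w$ and $ab=q^+/(\varphi E)$, and $Z$ is absolutely continuous. Since $(\chi^2)'=-\chi$ and $\dot E\le0$,
\begin{equation*}
\dot Z\le-\frac E\lambda\chi(w)\dot w\le-\frac{\chi(w)}E\,\frac{d}{dt}q^+ .
\end{equation*}
On $\{q<0\}$, this gives $\dot Z\le0$. On $\{q\ge0\}$ we have $\frac d{dt}q^+=\dot q$, so (\ref{rq}), (\ref{ab}) and $0\le\chi\le1$ give
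\begin{equation*}
\dot Z\le\chi(w)(1-\theta)-\chi(w)(1-ab)+\frac{2\varphi^2}E\le-\theta+\frac{a+b}2+\frac{2\varphi}{\sqrt E}.
\end{equation*}
Let $\Lambda=\ln(E'/E'')$. Over $[t',t'']$ we have $\int a=J/\lambda$, while (\ref{energy}) gives $\int b=\lambda\Lambda$ and $\int2\varphi/\sqrt E\le4\sqrt{E'}$. As $Z(t')\le E'/\lambda$ and $Z(t'')\ge0$, integration yields
\begin{equation*}
\theta\big(t''-t'-\nu(t'')\big)\le\frac{J+2E'}{2\lambda}+\frac{\lambda\Lambda}2+4\sqrt{E'} .
\end{equation*}
Taking the infimum over $\lambda$, we find
\begin{equation*}
\theta(t''-t')\le\nu(t'')+4\sqrt{E'}+\sqrt{(J+2E')\Lambda}.
\end{equation*}
Finally, $\sqrt{E'}\le\delta/12$. So (\ref{nu}) gives $\nu(t'')+4\sqrt{E'}\le\delta$, and (\ref{J}) gives $J+2E'\le\frac12(r'+\delta)^2$. This proves (\ref{key2}).
\end{proof}

We will apply (\ref{key1}) with $u$ equal to a later point of the trajectory. Samples of the trajectory then form a self-contracted sequence up to summable errors. The next lemma adapts the mean-width argument of \cite{manselli,daniilidis} to such errors.

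\begin{lemma}\label{len}
Let $p_0,p_1,\dots$ lie in a subset of $\mathbb R^m$ of diameter at most $D$. Suppose that $\eta_k\ge0$ and
\begin{equation}\label{sc}
\Vert p_j-p_{j'}\Vert\le\Vert p_k-p_{j'}\Vert+\eta_k\qquad\text{whenever }k<j<j' .
\end{equation}
Then $\sum_k\Vert p_{k+1}-p_k\Vert\le3A_mD+6(m+1)\sum_k\eta_k$.
\end{lemma}
\begin{proof}
Let $L_k=\Vert p_{k+1}-p_k\Vert$ and $\omega=(2(m+1))^{-1/2}$. Call $k$ \emph{long} if $L_k>6(m+1)\eta_k$. It suffices to show, for each $N$, that the sum of $L_k$ over the long indices $k<N$ is at most $3A_mD$.

Fix such an index $k$. For $k<j\le N$, the triangle inequality and (\ref{sc}) give $L_k\le2\Vert p_j-p_k\Vert+\eta_k$. Hence
\begin{equation*}
r_j\triangleq\Vert p_j-p_k\Vert\ge L_k/3>\eta_k/\omega^2 .
\end{equation*}
Let $v_j=(p_j-p_k)/r_j$. For $j<j'$, squaring (\ref{sc}) gives
$2r_jr_{j'}\langle v_j,v_{j'}\rangle\ge r_j^2-\eta_k^2-2r_{j'}\eta_k$,
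and so $\langle v_j,v_{j'}\rangle\ge-\eta_k/r_j\ge-\omega^2$.

Let $z$ be the point of least norm in the convex hull of $v_{k+1},\dots,v_N$. By Carath\'eodory's theorem, $z$ is a convex combination of at most $m+1$ of these unit vectors. Therefore $\Vert z\Vert^2\ge\frac1{m+1}-\omega^2=\omega^2$. Minimality gives $\langle z,v_j\rangle\ge\Vert z\Vert^2$ for all $j$. Consequently,
\begin{equation}\label{cap}
\langle w,p_j-p_k\rangle\ge\frac{\omega L_k}6\qquad\text{for }k<j\le N\text{ and }w\in B\Big(\frac z{\Vert z\Vert};\frac\omega2\Big).
\end{equation}

For $w\in B(0;2)$ and $0\le k\le N$, define $M_k(w)=\min_{k\le j\le N}\langle w,p_j\rangle$. It is non-decreasing in $k$, and $M_N-M_0\le2D$. If $k$ is long, then $M_{k+1}-M_k\ge\omega L_k/6$ on the ball in (\ref{cap}). That ball lies in $B(0;2)$ and has a fraction $(\omega/4)^m$ of its volume. Averaging over $B(0;2)$ and summing over $k$, we obtain
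$\sum_{k<N,\ k\text{ long}}L_k\le3D(4/\omega)^{m+1}=3A_mD$.
\end{proof}

For the quantitative statements, we take $\bm s(0)=\bm0$ and fix any number
\begin{equation}\label{rho}
\rho\ge d_{X^*}(\bar x(0))+t_0+\ell .
\end{equation}
In this case, Lemma \ref{cons} gives
\begin{equation}\label{init}
d_{X^*}(x(t_0))\le\rho-\ell,\qquad E(t_0)\le\ell(\rho-\ell)+\ell^2=\ell\rho\le\rho^2 .
\end{equation}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} and (\ref{gain}) hold. For every solution of (\ref{alg}), from any initial state, there is $T<\infty$ such that
\begin{equation*}
x_1(t)=\dots=x_n(t)\in X^*\quad\text{and}\quad\bm s(t)=\bm0\qquad\text{for all }t\ge T .
\end{equation*}
If $\bm s(0)=\bm0$, one can take $T\le t_0+600A_m\rho$, with $\rho$ as in (\ref{rho}).
\end{theorem}
\begin{proof}
We use only the bounds $d_{X^*}(x(t_0))\le\rho$ and $E(t_0)\le\rho^2$. They follow from (\ref{init}) if $\bm s(0)=\bm0$, and they hold for some $\rho>0$ in any case. Let $T=\inf\{t\ge t_0:E(t)=0\}$, with $\inf\emptyset=\infty$. By Lemma \ref{cons} and (\ref{energy}), it suffices to bound $T$. We may assume that $E(t_0)>0$.

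Apply Lemma \ref{key} with $t'=t_0$, $\theta=1$ and $u=P_{X^*}(x(t_0))$. Since $\delta(\rho^2,\rho)\le18\rho$, inequality (\ref{key1}) shows that $x([t_0,T))\subset B(u;19\rho)$. Also, $E(t)\to0$ as $t\uparrow T$. This follows from continuity if $T<\infty$, and from (\ref{key2}) otherwise.

Let $t_k$ be the first time from $t_0$ on at which $E=8^{-k}E(t_0)$, so that $t_k\uparrow T$. Put
\begin{equation*}
p_k=x(t_k),\qquad L_k=\Vert p_{k+1}-p_k\Vert,\qquad\eta_k=42\cdot2^{-k}\rho .
\end{equation*}
The points $p_k$ are within $38\rho$ of each other, and $\delta(8^{-k}\rho^2,38\rho)\le12\cdot40^{1/3}\,2^{-k}\rho\le\eta_k$.

For $k<j<j'$, we have $W(p_{j'})\le E(t_j)/8$. Hence Lemma \ref{key} applies on $[t_k,t_j]$ with $u=p_{j'}$ and $\theta=7/8$. Inequality (\ref{key1}) gives (\ref{sc}). By Lemma \ref{len} and $A_m\ge32(m+1)$,
\begin{equation*}
\sum_kL_k\le114A_m\rho+504(m+1)\rho\le130A_m\rho .
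\end{equation*}
Next take $j=k+1$ and $j'=k+2$. Since $(\frac12\ln8)^{1/2}<1.02$, inequality (\ref{key2}) gives
\begin{equation*}
t_{k+1}-t_k\le\tfrac87\big[\eta_k+1.02(L_k+L_{k+1}+\eta_k)\big]\le2(L_k+L_{k+1})+3\eta_k .
\end{equation*}
Summing over $k$, we conclude that $T-t_0\le520A_m\rho+252\rho\le600A_m\rho$.
\end{proof}

\begin{remark}
If the optimal solution $x^*$ is unique, as in \cite[Theorem 2]{li}, then $x_i(t)=x^*$ for all $t\ge T$. Otherwise, (\ref{alg}) still permits a common motion inside $X^*$. The agents can stop by a local test: if $s_i$ vanishes on a nondegenerate interval after $t_0$, then (\ref{red}) shows that $x_i\in X^*$ on that interval.
\end{remark}

\subsection{Convergence Rate Analysis}

The time bound in Theorem \ref{th1} grows quickly with $m$. The following estimates do not involve $m$.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} and (\ref{gain}) hold. Let $\bm s(0)=\bm0$, let $\rho$ satisfy (\ref{rho}), and put $\varepsilon=18(\ell\rho^2)^{1/3}$. Every solution of (\ref{alg}) has the following properties.\\
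(i) For all $i\in\mathcal V$ and $t\ge t_0+\varepsilon$,
\begin{equation}\label{rate}
\max\big\{|F(x_i(t))-F^*|,~c\,d_\Omega(x_i(t))\big\}\le G\rho\,\exp\Big(-\frac{2(t-t_0-\varepsilon)^2}{(\rho+\varepsilon)^2}\Big).
\end{equation}
(ii) If Assumption \ref{a4} also holds, the time $T$ in Theorem \ref{th1} can be chosen so that
\begin{equation}\label{settle}
T\le t_0+110\rho+(\rho+\varepsilon)\sqrt{\frac12\ln\frac G{\min\{c,\beta\rho\}}}\,.
\end{equation}
\end{theorem}
\begin{proof}
(i) We have $\delta(\ell\rho,\rho)\le12(3\ell\rho^2)^{1/3}\le\varepsilon$. Suppose that $E(t)>0$. Apply (\ref{key2}) on $[t_0,t]$ with $\theta=1$ and $u=P_{X^*}(x(t_0))$. In view of (\ref{init}),
\begin{equation}\label{time}
t-t_0\le\varepsilon+(\rho+\varepsilon)\sqrt{\tfrac12\ln\big(\ell\rho/E(t)\big)} .
\end{equation}
Since $\ell=\alpha G$, this says that $E(t)/\alpha$ is at most the right side of (\ref{rate}). The same is trivially true if $E(t)=0$. Now use $\mathcal L(x)-F^*\le E/\alpha$ and (\ref{pen1}).

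(ii) Let $M=\rho\min\{c,\beta\rho\}$, and let $\tau_k$ be the first time from $t_0$ on at which $E\le8^{-k}\alpha M$. These times are finite by (\ref{time}), which also gives
\begin{equation*}
\tau_0\le t_0+\varepsilon+(\rho+\varepsilon)\sqrt{\tfrac12\ln(G\rho/M)} .
\end{equation*}
At time $\tau_k$ we have $E\le8^{-k}\alpha c\rho\le8^{-k}\rho^2$. At the same time, (\ref{pen1}) and Assumption \ref{a4} give
\begin{equation*}
d_{X^*}(x)\le d_\Omega(x)+d_{X^*}(P_\Omega(x))\le\frac{8^{-k}M}c+\sqrt{\frac{2\cdot8^{-k}M}\beta}\le3\cdot2^{-k}\rho .
\end{equation*}
Note that $\delta(8^{-k}\rho^2,3\rho)\le21\cdot2^{-k}\rho$. If $\tau_{k+1}>\tau_k$, then $E(\tau_{k+1})=8^{-k-1}\alpha M\ge E(\tau_k)/8$. So (\ref{key2}), with $\theta=1$ and $u=P_{X^*}(x(\tau_k))$, yields
\begin{equation*}
\tau_{k+1}-\tau_k\le(21+1.02\cdot24)\,2^{-k}\rho\le46\cdot2^{-k}\rho .
\end{equation*}
Hence $E(\tau_0+92\rho)=0$. As $\varepsilon\le18\rho$, we obtain (\ref{settle}).
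\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 2]{li}, exponential convergence is thus replaced by exact convergence within the time (\ref{settle}). The guarantee in \cite{li} has time constant of order $1/\beta$, whereas (\ref{settle}) grows as $\sqrt{\ln(1/\beta)}$. There are two costs. Each agent exchanges a second vector, and $x_i$ may leave $\Omega_i$ before time $T$. An agent that needs a locally feasible output can report $P_{\Omega_i}(x_i)$, whose objective error is at most twice the bound (\ref{rate}).
\end{remark}

\subsection{Optimality of the Rate}

Fix $n$, $m$, $c$ and $R>0$, and let $\Omega_i=B(0;R)$ for all $i$. An \emph{instance} is a tuple $(f_1,\dots,f_n)$ of convex $c$-Lipschitz functions on $\mathbb R^m$. A \emph{unit-speed local method} assigns to each instance a nonempty set of trajectories $\bm x:[0,\infty)\to\mathbb R^{mn}$, subject to two rules.
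\begin{enumerate}[a)]
\item Each $x_i$ is $1$-Lipschitz and starts at $0$.
\item Let $\bm x$ be a trajectory for $(f_i)$, and let $t\ge0$. If an instance $(\tilde f_i)$ satisfies $\tilde f_i=f_i$ on a neighborhood of $x_i([0,t])$ for every $i$, then some trajectory for $(\tilde f_i)$ agrees with $\bm x$ on $[0,t]$.
\end{enumerate}
This definition allows unlimited memory, communication and computation, as well as time-varying gains. By Lemma \ref{cons}, it includes (\ref{alg}) with zero initial state and $K=2nc$.

The lower bound below uses a resisting oracle in the manner of Nemirovski and Yudin \cite{ny}. The affine pieces have geometrically decreasing slopes, and the method is charged for distance traveled rather than for queries.

\begin{theorem}\label{th3}
For each $\gamma>2$ there is $C_\gamma>0$, depending only on $\gamma$, with the following property. Let $\tau\ge C_\gamma R$ and $m\ge C_\gamma\tau^2/R^2$. Then every unit-speed local method has an instance and a trajectory such that
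\begin{equation}\label{lower}
F(x_1(\tau))-F^*\ge\frac{cR}n\,e^{-\gamma\tau^2/R^2}.
\end{equation}
Moreover, every $f_i$ in this instance is $\beta$-strongly convex on $\Omega_i$, with $\beta=\frac c{nR}e^{-\gamma\tau^2/R^2}$.
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.}
As $\vartheta\uparrow1$, we have $\frac{1+\vartheta}{1-\vartheta}\ln\frac1\vartheta\to2$. We can therefore fix $\vartheta\in(0,1)$, and then a small $\zeta>0$, such that
\begin{equation*}
\vartheta(1+2\zeta)<1,\qquad
\mu\triangleq\sqrt{1-\vartheta^2}\Big(\frac1{1+\vartheta}-2\zeta\Big)>0,\qquad
\frac{\ln(1/\vartheta)}{\mu^2}<\gamma .
\end{equation*}
Put $N=\lceil(\tau/R+1)^2/\mu^2\rceil$, $a=R/\sqrt N$ and $\eta=\zeta a$. If $C_\gamma$ is large enough, then
\begin{equation}\label{par}
(1-\vartheta)\sqrt N>1,\qquad\frac{\vartheta^{N+1}}{\sqrt N}\ge4e^{-\gamma\tau^2/R^2},\qquad m\ge N+\frac\tau\eta .
\end{equation}
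The second inequality implies $\beta R\le c/4$. Let $Q(x)=\frac\beta2\Vert x\Vert^2$ on $B(0;R)$, and $Q(x)=\beta R\Vert x\Vert-\frac\beta2R^2$ elsewhere. This function is convex, nonnegative and $\beta R$-Lipschitz.

For orthonormal vectors $e_1,e_2,\dots$ to be chosen, define
\begin{equation*}
\sigma_j=\frac c2\vartheta^j,\qquad h_k(x)=\max_{1\le j\le k}\sigma_j\big(a-\langle e_j,x\rangle\big)^+,\qquad b_k=\sigma_{k+1}(a+2\eta).
\end{equation*}
\emph{Instance $k$} consists of $f_1=h_k+Q$ and $f_i=Q$ for $i\ge2$. These functions are $c$-Lipschitz, and they are $\beta$-strongly convex on $B(0;R)$. For $k\le N$, the point $a(e_1+\dots+e_k)$ is feasible and $h_k$ vanishes there, so $F^*\le\beta R^2/2$. Note also that $h_k(0)=\sigma_1a>b_k$.

\emph{Step 2: choice of the instance.}
Start with any unit vector $e_1$ and any trajectory $\bm x^1$ for instance $1$. Suppose that $e_1,\dots,e_k$ and a trajectory $\bm x^k$ for instance $k$ have been chosen, where $k\le N$. If $h_k(x_1^k(t))>b_k$ on all of $[0,\tau]$, then (\ref{par}) gives
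\begin{equation*}
F(x_1^k(\tau))\ge\frac{b_k}n\ge\frac{cR\,\vartheta^{N+1}}{2n\sqrt N}\ge2\beta R^2 .
\end{equation*}
The right side of (\ref{lower}) equals $\beta R^2$, so (\ref{lower}) holds and we stop.

Otherwise, let $\tau_k\le\tau$ be the first time at which $h_k(x_1^k)=b_k$, and put $p_k=x_1^k(\tau_k)$. If $k<N$, choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the points $x_1^k(j\eta)$ for all integers $0\le j\le\tau_k/\eta$. This is possible by (\ref{par}). The speed limit gives $|\langle e_{k+1},x_1^k(t)\rangle|\le\eta$ on $[0,\tau_k]$. On this interval, therefore,
\begin{equation*}
\sigma_{k+1}\big(a-\langle e_{k+1},x_1^k(t)\rangle\big)^+\le\sigma_{k+1}(a+\eta)<b_k\le h_k(x_1^k(t)).
\end{equation*}
Thus $h_{k+1}=h_k$ on a neighborhood of $x_1^k([0,\tau_k])$. Rule b) provides a trajectory $\bm x^{k+1}$ for instance $k+1$ that agrees with $\bm x^k$ on $[0,\tau_k]$. Since $b_{k+1}<b_k$, we have $\tau_{k+1}>\tau_k$ whenever $\tau_{k+1}$ is defined.

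\emph{Step 3: the construction stops.}
Suppose that it does not, so that $p_1,\dots,p_N$ are all defined. Put $p_0=0$. Then $\sum_{k=1}^N\Vert p_k-p_{k-1}\Vert\le\tau$ and $\langle e_k,p_{k-1}\rangle\le\eta$. The identity $h_k(p_k)=b_k$ implies
\begin{equation*}
\langle e_j,p_k\rangle\ge a-\vartheta^{k+1-j}(a+2\eta)>0,\qquad1\le j\le k .
\end{equation*}
Let $w_k=\sum_{j\le k}\vartheta^{k-j}e_j$ and $S_k=\langle w_k,p_k\rangle\ge0$, with $w_0=0$. Summing two geometric series, we get
\begin{equation*}
(1-\vartheta)S_k\ge a(1-\vartheta^k)-\frac{\vartheta(a+2\eta)}{1+\vartheta}\ge\frac a{1+\vartheta}-a\vartheta^k-\eta .
\end{equation*}
Since $w_k=\vartheta w_{k-1}+e_k$ and $\Vert w_k\Vert\le(1-\vartheta^2)^{-1/2}$,
\begin{align*}
\frac\tau{\sqrt{1-\vartheta^2}}
&\ge\sum_{k=1}^N\langle w_k,p_k-p_{k-1}\rangle\ge\sum_{k=1}^N(S_k-\vartheta S_{k-1}-\eta)\\
&\ge(1-\vartheta)\sum_{k=1}^NS_k-N\eta\ge Na\Big(\frac1{1+\vartheta}-2\zeta\Big)-\frac a{1-\vartheta}.
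\end{align*}
Hence $\tau/R\ge\mu\sqrt N-\frac1{(1-\vartheta)\sqrt N}$. But $\mu\sqrt N\ge\tau/R+1$, so this contradicts (\ref{par}).
\end{proof}

\begin{remark}\label{sharp}
For this class of instances, Theorem \ref{th2} applies with $t_0=0$, $\rho=R+\ell$ and $G=(2n+1)c$. As the gain $\alpha$ \emph{decreases} to zero, $\rho+\varepsilon$ tends to $R$. For each fixed $n$, Theorem \ref{th3} then has three consequences.
\begin{enumerate}[a)]
\item A bound $O(e^{-\gamma t^2/R^2})$, uniform in the instance and the dimension, is attained by (\ref{alg}) for each $\gamma<2$. It is attained by no unit-speed local method for $\gamma>2$.
\item Under $\beta$-strong convexity, the best dimension-free settling time is
$(1+o(1))R\sqrt{\tfrac12\ln\tfrac c{\beta R}}$ as $\beta R/c\to0$.
\item Without a growth condition, the worst-case settling time is at least a constant times $R\sqrt m$ for large $m$. Some dependence on $m$ in Theorem \ref{th1} is therefore necessary.
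\end{enumerate}
The closest earlier estimates of this form are due to Gupta, Balakrishnan and Ramdas \cite{gupta}. For the path length of gradient flow and gradient descent, they obtained the square root of the logarithm of the condition number on quadratics, and the square root of the condition number on smooth strongly convex functions. Their lower bounds concern those two methods only.
\end{remark}

\section{EXAMPLES}

The two examples below can be checked by hand. They explain the need for the momentum state and for the first condition in (\ref{gain}). In both, a point of $\mathbb R^2$ is written as $(y,z)$.

\begin{example}\label{ex1}
Let $f_i(y,z)=|y|+z^4/4$ on $\Omega_i=[-2,2]^2$, and let all agents start at $(0,1)$. The dynamics of \cite{li} has the solution $x_i(t)=(0,(1+2t)^{-1/2})$. Its convergence is only polynomial, so strong convexity cannot simply be deleted from \cite[Theorem 2]{li}.

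Normalizing the gradient does not help. On the two sides of the line $y=0$, the normalized field has the limits $-(\pm1,z^3)/\sqrt{1+z^6}$. The Filippov solution slides along this line with $\dot z=-z^3/\sqrt{1+z^6}$, which is slower still. By Theorem \ref{th1}, every solution of (\ref{alg}) reaches the origin in finite time and stays there.
\end{example}

\begin{example}\label{ex2}
Let $n=2$, $f_1=f_2=y$ and $0<\epsilon<1$, and let
\begin{equation*}
\Omega_1=\{(y,z)\in[-1,1]^2:z\le\epsilon y\},\qquad\Omega_2=\{(y,z)\in[-1,1]^2:-z\le\epsilon y\}.
\end{equation*}
Then $c=1$, and the optimal value is $0$. The penalized objective of \cite{li} is $f_1(x_1)+f_2(x_2)+K\Vert x_1-x_2\Vert_1$. At $x_1=(-1,-\epsilon)\in\Omega_1$ and $x_2=(-1,\epsilon)\in\Omega_2$, it equals $2K\epsilon-2$, which is negative for $K<1/\epsilon$.

Thus the condition $K>nc$ in \cite[Lemma 3]{li} does not ensure exactness when the sets differ. The convergence of that dynamics to its own equilibrium is unaffected. For the equilibrium to solve (\ref{prob}), however, the penalty must depend on the geometry of the sets, as ours does in (\ref{gain}).
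\end{example}

\section{CONCLUSION}

Non-smooth convex problems with private constraint sets can be solved exactly in finite time by a distributed dynamics with constant gains and bounded velocities. No growth condition is needed, and the dimension-free error bound has the best exponent available under a speed limit. Two questions remain open here. For general convex objectives, our bounds on the optimal settling time range from order $R\sqrt m$ to $Rm^{O(m)}$. We also make no claim about sampled implementations, which remain subject to discrete-time lower bounds such as that of \cite{alghunaim}.

\end{document}
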